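# A Short Proof of the Qiu–Magnanti Sensitivity Theorem for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Qiu and Magnanti on variational inequalities whose function and constraints depend smoothly on a parameter. At a stationary point satisfying the Mangasarian–Fromovitz constraint qualification and a second order condition for every multiplier, perturbed stationary points exist nearby and obey a Lipschitz bound. Limits of their difference quotients solve linearized problems. Under the strict form of the qualification and a stronger second order condition, the set of these points is directionally differentiable. When the inequality constraints are quasi-concave and the equalities are affine, the same statements hold for local solutions. The proof confines the multipliers to a box. One estimate then gives both the Lipschitz bound and, through Brouwer's theorem, existence. The linearized problem is obtained without differentiating the multipliers.

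**Key Words.** Variational inequalities, Sensitivity analysis, Directional differentiability, Exact penalties.

## 1. Introduction

This paper concerns the family of problems

$$\mathrm{VI}(\varepsilon):\quad\text{find }x\in\Omega(\varepsilon)\text{ with }F(x,\varepsilon)\cdot(x'-x)\ge0\text{ for all }x'\in\Omega(\varepsilon),$$

where $\Omega(\varepsilon)=\{x\in\mathbb R^n\mid g(x,\varepsilon)\ge0,\ h(x,\varepsilon)=0\}$ and $\varepsilon\in\mathbb R^k$. Given a solution for one value of the parameter, we ask whether solutions survive a small change of the parameter, how far they move, and in which direction.

For nonlinear programs, the answers depend on the regularity assumed. Independent binding gradients, strict complementarity and second order sufficiency give a smooth solution function (Fiacco [1983]). Without strict complementarity, a stronger second order condition still gives a Lipschitz, directionally differentiable function (Robinson [1980], Jittorntrum [1984]). Under the Mangasarian–Fromovitz constraint qualification (MFCQ) and a general second order condition (GSOC), the solution may split into many, but all of them obey a Lipschitz bound (Robinson [1982]).

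Qiu and Magnanti [1987] treated variational inequalities in this last, multivalued setting. Under the smoothness assumptions recalled in Section 2, their main result has four parts, which are their Theorems 2.3, 2.4, 3.1 and 3.3.

1. Under MFCQ and GSOC, with $g$ quasi-concave and $h$ affine, perturbed local solutions exist and coincide locally with the stationary points.
2. Under MFCQ and GSOC, the nearby stationary points and their multipliers obey a Lipschitz bound.
3. If the strict qualification SMFCQ also holds, all limits of difference quotients solve a linear variational inequality.
4. If, in addition, the second order condition holds on the span of the critical cone, the stationary point set is directionally differentiable.

Their proof takes part 2 from Robinson [1982]. It also uses the stability theory of Robinson [1976] and the multiplier uniqueness theorem of Kyparisis [1985]. Part 1 requires a separate second order argument, and part 3 goes through difference quotients of the multipliers.

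Several other approaches followed. Kyparisis [1992] obtained existence results and rederived the differentiability results under more general assumptions. Pang [1993] and Gowda and Pang [1994] proved existence and stability by degree theory, the latter assuming a unique multiplier for parametric variational inequalities; see also Facchinei and Pang [2003]. Bonnans [1994] and Izmailov, Kurennoy and Solodov [2013] obtained Lipschitz estimates for the primal-dual system near a given multiplier. Gfrerer and Mordukhovich [2017] treated conic constraints by computing graphical derivatives of normal cone mappings. The shortest earlier route we know combines a limiting argument on the primal-dual system with a separate existence proof, by convexity or by degree.

We prove all four parts from one elementary fact: if $w^j\to w$, then for large $j$ every minimizer of $\lambda\cdot w^j$ over a box also minimizes $\lambda\cdot w$. This fact gives a sign to the one term of the Taylor expansion that involves the change in the multipliers. That term can therefore be dropped, and no rate of convergence for the multipliers is needed. A single second order estimate, Lemma 2.3, serves both parts 1 and 2. We use no degree theory, metric regularity, or stability theory of generalized equations.

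Three classical results are quoted. Brouwer's theorem is used for existence. Hoffman's bound is used only to append the multiplier estimate in part 2, and the Fritz John rule only to compare local solutions with stationary points. As by-products, stationary points exist without convexity, and a form of part 3 holds under MFCQ. We do not treat the supplementary results that Qiu and Magnanti prove under further hypotheses, such as their Theorems 3.2 and 3.4.

The ingredients are old, and we claim only their combination. Bounded multipliers under MFCQ go back to Gauvin [1977]. A box of multipliers is the dual form of the exact penalty of Eremin and Zangwill (see Burke [1991]), and the fact about boxes is a standard property of linear programs. Normalizing a sequence and testing against its limiting direction is familiar from local uniqueness proofs (Robinson [1982], Facchinei and Pang [2003]). The fixed point step is the usual proof of the theorem of Hartman and Stampacchia [1966], combined with a boundary condition of Leray–Schauder type. Qiu and Magnanti also restrict $x$ to a ball.

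Section 2 proves parts 1 and 2, and Section 3 proves parts 3 and 4. Section 4 turns to optimization problems and shows that the inclusion in part 3 can be strict.

## 2. First and second order conditions and their consequences

Write $c=(g,h)$, with $m$ inequality components followed by $l$ equality components, and put

$$\Lambda=\mathbb R^m_+\times\mathbb R^l,\qquad L(x,\lambda,\varepsilon)=F(x,\varepsilon)-\nabla_xc(x,\varepsilon)^T\lambda .$$

For a set $Y\subseteq\mathbb R^{m+l}$, let $Y[w]$ be the set of minimizers of $\lambda\cdot w$ over $\lambda\in Y$. In particular,

$$\lambda\in\Lambda[w]\iff\lambda\in\Lambda,\quad w\in\mathbb R^m_+\times\{0\},\quad\lambda\cdot w=0.\tag{2.1}$$

**Definition 2.1.** A point $x\in\Omega(\varepsilon)$ is a *local solution* if the inequality in $\mathrm{VI}(\varepsilon)$ holds for all $x'\in\Omega(\varepsilon)$ near $x$. A point $x$ is *stationary*, with *multiplier* $\lambda$, if it satisfies the Karush–Kuhn–Tucker conditions

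$$L(x,\lambda,\varepsilon)=0,\qquad\lambda\in\Lambda[c(x,\varepsilon)].\tag{2.2}$$

We denote the set of local solutions by $S(\varepsilon)$ and the set of stationary points by $SP(\varepsilon)$.

Throughout, the reference point is $(x,\varepsilon)=(0,0)$, and $0\in SP(0)$. For a fixed small $r>0$, we measure the perturbation by

$$\rho(\varepsilon)=\max_{\|x\|\le r}\Big(\|F(x,\varepsilon)-F(x,0)\|+\|c(x,\varepsilon)-c(x,0)\|+\|\nabla_xc(x,\varepsilon)-\nabla_xc(x,0)\|\Big).$$

**Assumption 2.1.** $F$ and $\nabla_xc$ are defined and continuous near $(0,0)$, and $c$ is continuous at $(0,0)$. The maps $F(\cdot,0)$ and $\nabla_xc(\cdot,0)$ are differentiable at $0$.

**Assumption 2.2.** $\rho(\varepsilon)=O(\|\varepsilon\|)$.

**Assumption 2.3.** $F$, $c$ and $\nabla_xc$ are differentiable at $(0,0)$.

These are the assumptions of [16], with slightly less smoothness in $x$. We have made explicit the continuity and differentiability of $c$ at the reference point, which are used there tacitly. By uniform continuity and the mean value inequality, Assumption 2.1 gives $\rho(\varepsilon)\to0$ as $\varepsilon\to0$.

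An inequality that is slack at $(0,0)$ stays slack nearby and has multiplier zero. We delete all such inequalities, so that $c(0,0)=0$. Put $A=\nabla_xc(0,0)$, with rows $A_i$, and $H_\lambda=\nabla_xL(0,\lambda,0)$. The multiplier set and the critical cone at the reference point are

$$K=\{\lambda\in\Lambda\mid A^T\lambda=F(0,0)\},\qquad T=\{d\mid Ad\in\mathbb R^m_+\times\{0\},\ F(0,0)\cdot d=0\}.$$

By (2.1), $T=\{d\mid\lambda\in\Lambda[Ad]\}$ for each $\lambda\in K$. We fix one multiplier $\lambda^*\in K$.

**Definition 2.2.** *GSOC* holds if $d\cdot H_\lambda d>0$ for all $\lambda\in K$ and all nonzero $d\in T$.

**Definition 2.3.** For $J\subseteq\{1,\dots,m\}$, consider the condition that the rows $A_i$, $i\notin J$, are linearly independent and some $z$ satisfies

$$A_iz>0\quad(i\in J),\qquad A_iz=0\quad(i\notin J).$$

*MFCQ* is this condition for $J=\{1,\dots,m\}$. *SMFCQ* is this condition for $J=\{i\le m\mid\lambda_i^*=0\}$.

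SMFCQ implies MFCQ: add to $z$ a small multiple of a vector $y$ with $A_iy=1$ for $i\le m$, $i\notin J$, and $A_iy=0$ for $i>m$. For either choice of $J$, the condition gives

$$A^T\mu=0\ \text{ and }\ \mu_i\ge0\ (i\in J)\quad\Longrightarrow\quad\mu=0.\tag{2.3}$$

Indeed, the inner product with $z$ shows that $\mu_i=0$ on $J$, and linear independence does the rest.

**Lemma 2.1.** *Under Assumption 2.1 and MFCQ, there are constants $\gamma,R>0$ such that, for all $(x,\varepsilon)$ near $(0,0)$ and all $\lambda\in\Lambda$,*

$$\|\lambda\|\le\gamma\|\nabla_xc(x,\varepsilon)^T\lambda\|,\qquad\text{and}\qquad L(x,\lambda,\varepsilon)=0\ \Longrightarrow\ \|\lambda\|<R.$$

**Proof.** By (2.3), $\|A^T\lambda\|$ is bounded away from zero on the compact set of unit vectors of $\Lambda$. The same is then true uniformly for matrices near $A$, which gives $\gamma$. Take $R$ larger than $\gamma$ times a local bound on $\|F\|$. ∎

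From now on, $Y$ denotes the box $[0,R]^m\times[-R,R]^l$. It contains $K$.

**Lemma 2.2.**

(a) *If $\|\lambda\|<R$, then $\lambda\in Y[w]$ if and only if $\lambda\in\Lambda[w]$.*

(b) *If $t_j>0$ and $w^j/t_j\to w$, then $Y[w^j]\subseteq Y[w]$ for all large $j$.*

**Proof.** (a) The sets $Y$ and $\Lambda$ agree near $\lambda$, and a local minimizer of a linear function on a convex set is global.

(b) A point $\lambda\in Y$ lies in $Y[w]$ exactly when $\lambda_i$ is at its lower bound wherever $w_i>0$ and at its upper bound wherever $w_i<0$. For large $j$, $w^j_i$ has the sign of $w_i$ in all these coordinates. ∎

Since $L$ is affine in $\lambda$, Assumption 2.1 gives the following expansions, uniformly for $\lambda\in Y$:

$$\begin{aligned}c(x,\varepsilon)&=Ax+o(\|x\|)+O(\rho(\varepsilon)),\\ L(x,\lambda,\varepsilon)&=A^T(\lambda^*-\lambda)+H_\lambda x+o(\|x\|)+O(\rho(\varepsilon)).\end{aligned}\tag{2.4}$$

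The main estimate concerns a relaxation of (2.2) in which $x$ need not be feasible:

$$L(x,\lambda,\varepsilon)=-\alpha x\ \text{ for some }\alpha\ge0,\qquad\lambda\in Y[c(x,\varepsilon)].\tag{2.5}$$

By Lemmas 2.1 and 2.2(a), for $(x,\varepsilon)$ near $(0,0)$, *the case $\alpha=0$ of (2.5) is equivalent to (2.2).*

**Lemma 2.3.** *Under Assumption 2.1, MFCQ and GSOC, there are $\delta,\kappa>0$ such that every solution of (2.5) with $\|x\|\le\delta$ and $\|\varepsilon\|\le\delta$ satisfies $\|x\|\le\kappa\rho(\varepsilon)$.*

**Proof.** Otherwise there are solutions $(x^j,\lambda^j,\varepsilon^j)$ with $(x^j,\varepsilon^j)\to(0,0)$ and $t_j:=\|x^j\|>j\rho(\varepsilon^j)$. Along a subsequence, $x^j/t_j\to d$ with $\|d\|=1$, and $\lambda^j\to\lambda\in Y$.

By (2.4), $c(x^j,\varepsilon^j)/t_j\to Ad$. Lemma 2.2(b) gives $\lambda^j\in Y[Ad]$ for large $j$. Hence

$$\lambda\in Y[Ad]\qquad\text{and}\qquad(\lambda^*-\lambda^j)\cdot Ad\ge0.$$

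Put $L^j=L(x^j,\lambda^j,\varepsilon^j)$. By (2.5), $L^j=-\|L^j\|\,x^j/t_j$. Taking the inner product with $d$ and using (2.4), we obtain for large $j$

$$-\tfrac12\|L^j\|\ \ge\ d\cdot L^j\ \ge\ t_j\,\big(d\cdot H_\lambda d+o(1)\big).$$

It follows that $d\cdot H_\lambda d\le0$ and that $L^j\to0$. The latter gives $L(0,\lambda,0)=0$, so $\lambda\in K$ and $\|\lambda\|<R$. By Lemma 2.2(a), $\lambda\in\Lambda[Ad]$, that is, $d\in T$. This contradicts GSOC. ∎

**Theorem 2.1.** *Suppose Assumption 2.1, MFCQ and GSOC hold. There are neighborhoods $M$ of $x=0$ and $N$ of $\varepsilon=0$, and a constant $\kappa'$, such that the following hold for all $\varepsilon\in N$.*

(a) *$SP(\varepsilon)\cap M$ is nonempty.*

(b) *Every $x\in SP(\varepsilon)\cap M$ and every multiplier $\lambda$ of $x$ satisfy*

$$\|x\|+\operatorname{dist}(\lambda,K)\le\kappa'\rho(\varepsilon).$$

*Under Assumption 2.2, the right side is $O(\|\varepsilon\|)$.*

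(c) *$S(\varepsilon)\cap M\subseteq SP(\varepsilon)\cap M$. Equality holds if, for all small $\varepsilon$, the functions $g_i(\cdot,\varepsilon)$ are quasi-concave and $h(\cdot,\varepsilon)$ is affine on a fixed ball about $0$.*

**Proof.** Take $\delta$ and $\kappa$ from Lemma 2.3. Decrease $\delta$ so that Lemma 2.1 and all local hypotheses apply on a neighborhood of $\{\|x\|\le\delta,\ \|\varepsilon\|\le\delta\}$. Let $M=\{x\mid\|x\|\le\delta\}$, and choose $N$ on which $\|\varepsilon\|\le\delta$ and $\kappa\rho(\varepsilon)<\delta$.

(a) With $P$ denoting Euclidean projection, the continuous map

$$(x,\lambda)\mapsto\big(P_M(x-L(x,\lambda,\varepsilon)),\ P_Y(\lambda-c(x,\varepsilon))\big)$$

sends the compact convex set $M\times Y$ into itself. By Brouwer's theorem it has a fixed point. At that point, $-L$ is an outward normal to the ball $M$ at $x$, and $-c$ is an outward normal to $Y$ at $\lambda$. Thus (2.5) holds, with $\alpha=0$ if $\|x\|<\delta$. Lemma 2.3 gives $\|x\|\le\kappa\rho(\varepsilon)<\delta$, so $x$ is stationary.

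(b) A stationary pair solves (2.5), so $\|x\|\le\kappa\rho(\varepsilon)$. Then (2.4) gives $\|A^T\lambda-F(0,0)\|=O(\rho(\varepsilon))$. Hoffman's bound [9] for the nonempty polyhedron $K$ states that, for some constant $\sigma$,

$$\operatorname{dist}(\lambda,K)\le\sigma\|A^T\lambda-F(0,0)\|\qquad\text{for all }\lambda\in\Lambda.$$

This proves (b).

(c) A local solution $x$ locally minimizes the linear function $x'\mapsto F(x,\varepsilon)\cdot x'$ on $\Omega(\varepsilon)$. The Fritz John rule for continuously differentiable programs [14] gives $(\lambda_0,\lambda)\ne0$ with

$$\lambda_0\ge0,\qquad\lambda\in\Lambda[c(x,\varepsilon)],\qquad\lambda_0F(x,\varepsilon)=\nabla_xc(x,\varepsilon)^T\lambda.$$

For $x\in M$, Lemma 2.1 excludes $\lambda_0=0$, so $x$ is stationary.

Conversely, assume the additional hypothesis. Let $x\in M$ be stationary with multiplier $\lambda$, and let $x'$ be feasible and near $x$. The segment from $x$ to $x'$ is feasible. Hence $\nabla_xg_i(x,\varepsilon)(x'-x)\ge0$ for every $i$ binding at $x$, and $\nabla_xh(x,\varepsilon)(x'-x)=0$. Therefore

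$$F(x,\varepsilon)\cdot(x'-x)=\lambda\cdot\nabla_xc(x,\varepsilon)(x'-x)\ge0.\qquad∎$$

## 3. First order sensitivity analysis

Let $M$ be as in Theorem 2.1. For a direction $e\in\mathbb R^k$ and small $t>0$, the difference quotients form the set

$$Q_t(e)=\{x/t\mid x\in SP(te)\cap M\}.$$

**Definition 3.1.** $D(e)$ is the set of limits of sequences $d^j\in Q_{t_j}(e)$ with $t_j\downarrow0$. The mapping $SP(\cdot)\cap M$ has *derivative $d$ in the direction $e$* if every selection $d_t\in Q_t(e)$ tends to $d$ as $t\downarrow0$.

Put $C=\nabla_\varepsilon c(0,0)$ and $B_\lambda=\nabla_\varepsilon L(0,\lambda,0)$. For $\lambda\in K$, let

$$\Omega_\lambda(e)=\{d\mid\lambda\in\Lambda[Ad+Ce]\},$$

and consider the linear problem

$$\mathrm{VI}_\lambda(e):\quad\text{find }d\in\Omega_\lambda(e)\text{ with }(H_\lambda d+B_\lambda e)\cdot(d'-d)\ge0\text{ for all }d'\in\Omega_\lambda(e).$$

By (2.1), $\Omega_\lambda(e)$ is described by $Ad+Ce\in\mathbb R^m_+\times\{0\}$ and $F(0,0)\cdot d+\lambda\cdot Ce=0$. Thus $\mathrm{VI}_{\lambda^*}(e)$ is the problem denoted $\mathrm{VI}(e)^\perp$ in [16].

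**Theorem 3.1.** *Suppose Assumptions 2.1–2.3, MFCQ and GSOC hold. For every $e$, the set $D(e)$ is nonempty and compact, and each of its points solves $\mathrm{VI}_\lambda(e)$ for some $\lambda\in K$. Under SMFCQ, $K=\{\lambda^*\}$, so every point of $D(e)$ solves $\mathrm{VI}_{\lambda^*}(e)$.*

**Proof.** By Theorem 2.1, the sets $Q_t(e)$ are nonempty and uniformly bounded for small $t$. Hence $D(e)=\bigcap_{s>0}\operatorname{cl}\bigcup_{0<t<s}Q_t(e)$ is nonempty and compact.

Let $x^j\in SP(t_je)\cap M$, with $t_j\downarrow0$ and $x^j/t_j\to d$. Choose multipliers $\lambda^j$, which lie in $Y[c(x^j,t_je)]$. Along a subsequence $\lambda^j\to\lambda$, and $\lambda\in K$ by continuity. Put $w=Ad+Ce$ and $q=H_\lambda d+B_\lambda e$. Assumption 2.3 gives

$$c(x^j,t_je)=t_jw+o(t_j),\qquad 0=L(x^j,\lambda^j,t_je)=A^T(\lambda-\lambda^j)+t_jq+o(t_j).\tag{3.1}$$

By Lemma 2.2(b), $\lambda^j\in Y[w]$ for large $j$. Hence $\lambda\in Y[w]$, and Lemma 2.2(a) shows that $d\in\Omega_\lambda(e)$.

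Now take $d'\in\Omega_\lambda(e)$ and put $w'=Ad'+Ce$. Since $A(d'-d)=w'-w$, the second expansion in (3.1) gives

$$t_j\,q\cdot(d'-d)+o(t_j)=(\lambda^j-\lambda)\cdot w'+(\lambda-\lambda^j)\cdot w.$$

Both terms on the right are nonnegative, the first because $\lambda\in\Lambda[w']$ and the second because $\lambda^j\in Y[w]$. Dividing by $t_j$ and passing to the limit gives $q\cdot(d'-d)\ge0$.

Finally, under SMFCQ, (2.3) applies to $\mu=\lambda-\lambda^*$ for every $\lambda\in K$. Thus $K=\{\lambda^*\}$. ∎

**Theorem 3.2.** *Suppose Assumptions 2.1–2.3 and SMFCQ hold, and $y\cdot H_{\lambda^*}y>0$ for every nonzero $y\in\operatorname{span}T$. Then, for every $e$, the problem $\mathrm{VI}_{\lambda^*}(e)$ has exactly one solution $d(e)$. The sets $SP(te)\cap M$ are nonempty for small $t$, and $SP(\cdot)\cap M$ has derivative $d(e)$ in the direction $e$.*

**Proof.** Since $K=\{\lambda^*\}$, GSOC holds, and Theorems 2.1 and 3.1 apply. Take $J$ and $z$ from SMFCQ.

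Let $d$ and $d'$ solve $\mathrm{VI}_{\lambda^*}(e)$, and put $y=d-d'$. By (2.1), $A_iy=0$ for $i\notin J$. Both $z$ and, for large $s$, $y+sz$ belong to $T$, so $y\in\operatorname{span}T$. Adding the inequalities for $d$ and $d'$, each tested at the other, gives $y\cdot H_{\lambda^*}y\le0$. Hence $y=0$.

By Theorem 3.1, the solution set contains the nonempty set $D(e)$. Both sets therefore consist of one point $d(e)$. Every selection $d_t\in Q_t(e)$ is bounded as $t\downarrow0$ and has $d(e)$ as its only limit point, so it converges to $d(e)$. ∎

This completes the proof of parts 1–4. For quasi-concave $g$ and affine $h$, Theorem 2.1(c) allows $S$ to replace $SP$ in all of them.

Qiu and Magnanti raise the question of relaxing SMFCQ. The argument above gives one such relaxation, of a type known for nonlinear programs from Shapiro [20].

**Corollary 3.1.** *Suppose Assumptions 2.1–2.3, MFCQ and GSOC hold, and fix $e$. Suppose that $\lambda\cdot Ce$ has a unique minimizer $\bar\lambda$ over $K$, and that $H_{\bar\lambda}$ is positive definite on*

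$$V=\{y\mid A_iy=0\text{ whenever }i>m\text{ or }\bar\lambda_i>0\}.$$

*Then $\mathrm{VI}_{\bar\lambda}(e)$ has exactly one solution, which is the derivative of $SP(\cdot)\cap M$ in the direction $e$.*

**Proof.** If $\mu\in K$ and $d\in\Omega_\mu(e)$, then $\mu$ minimizes $\lambda\cdot(Ad+Ce)=F(0,0)\cdot d+\lambda\cdot Ce$ over $\lambda\in K$. So only $\bar\lambda$ can occur in Theorem 3.1. Two points of $\Omega_{\bar\lambda}(e)$ differ by an element of $V$, and we conclude as in Theorem 3.2. ∎

## 4. Relations to optimization problems

When $F=\nabla_xf$, the set $SP(\varepsilon)$ consists of the Karush–Kuhn–Tucker points of

$$\text{minimize }f(x,\varepsilon)\quad\text{subject to }g(x,\varepsilon)\ge0,\ h(x,\varepsilon)=0.$$

Under their respective hypotheses, the theorems above apply to these points. The Fritz John argument in Theorem 2.1(c) shows that they include all local minimizers in $M$.

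In this case the box has a familiar meaning:

$$\max_{\lambda\in Y}\,(f-\lambda\cdot c)=f+R\sum_{i=1}^m\max(0,-g_i)+R\sum_{i=1}^l|h_i|.$$

Minimizing this exact penalty function over a ball leads to (2.5). For a general $F$ there is no function to minimize, and Brouwer's theorem supplies a solution of (2.5) instead.

We end by showing that the inclusion in Theorem 3.1 can be strict, even for a convex quadratic program with independent constraint gradients. Thus the equality proposed in Conjecture 3.1 of the working paper [16] fails in general.

**Example 4.1.** Minimize $\tfrac12(x_1+x_2-\varepsilon)^2+\varepsilon^2x_2$ subject to $x\ge0$. Here

$$F(x,\varepsilon)=(x_1+x_2-\varepsilon,\ x_1+x_2-\varepsilon+\varepsilon^2).$$

The matrix $A$ is the identity, $K=\{0\}$, $T=\mathbb R^2_+$, and $d\cdot H_0d=(d_1+d_2)^2$. So Assumptions 2.1–2.3, SMFCQ and GSOC hold.

Stationarity means $x\ge0$, $F\ge0$ and $x\cdot F=0$. For $\varepsilon>0$ we have $F_2>F_1\ge0$, which forces $x_2=0$ and then $x_1=\varepsilon$. Hence $D(1)=\{(1,0)\}$. The solution set of $\mathrm{VI}_0(1)$, however, is the whole segment $\{d\ge0\mid d_1+d_2=1\}$.
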